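# Necessary and sufficient mixing conditions for optimal uniform rates under fixed design with heterogeneous dependent data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the errors must mix for a trend observed on the grid $t/T$ to be estimable, in the minimax sense, at the independent-data uniform rate $(\ln T/T)^{p/(2p+1)}$. The trend is $p$-Hölder in time and Lipschitz in a parameter $\gamma\in[0,1]^m$. The strong mixing coefficients are bounded by an arbitrary nonincreasing sequence $a(k)$. Put $d=m$ if this bound holds for each $\gamma$ separately, and $d=0$ if it holds jointly.

For uniformly tight, heterogeneous errors whose joint law is sign-symmetric, the rate is attainable in probability if and only if $a(k)=O\{(\ln k/k)^{1/(2p)+d/2}\}$. No moments are needed. The same criterion holds for tight stationary errors when the trend is estimated up to its level. For heterogeneous mean-zero errors with bounded moments of order $s>2$, exactly one further condition is needed: $\sum_k k^{2/(s-2)}a(k)<\infty$.

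We also obtain the criteria for almost sure convergence over triangular arrays. For polynomial mixing without a parameter, we find the minimax rates at all mixing exponents except one boundary value. The estimators are nonlinear.

## 1 Introduction

A regression function of smoothness $p$, observed with independent Gaussian errors, can be estimated uniformly at the rate $(\ln T/T)^{p/(2p+1)}$ and no faster (Stone, 1982). Much work has gone into recovering this rate under strong mixing. Masry (1996) and Hansen (2008) treat stationary data, and Kristensen (2009) allows heterogeneity and dependence on a parameter. Matsuoka and Torrent (2026) carry this theory over to the deterministic design $t/T$. They assume moments of order $s>2$ and mixing coefficients of order $k^{-\beta}$ with $\beta>2$. For a twice differentiable trend, their bandwidth condition yields Stone's rate when $s>5/2$ and $\beta>(5s-2)/(2s-5)$. Their almost sure result requires $s>4$.

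These are sufficient conditions for one type of estimator, the kernel average. They leave open which conditions the estimation problem itself imposes. Nonlinear methods have been studied under related assumptions. Neumann and Leucht (2025) use wavelet thresholding with summable covariances and cumulants, and Lovas and Tukora (2026) analyse medians of means for strongly mixing sequences with finite moments. For Gaussian errors with covariances of order $k^{-\beta}$, $\beta<1$, the independent-data rate is lost (Hall and Hart, 1990), and local M-estimators do not restore it (Beran et al., 2002). We are not aware of a published necessary and sufficient mixing condition for the uniform rate.

This paper gives such conditions, for arbitrary mixing bounds and over all estimators. The table illustrates them for $p=2$, no parameter and a mixing bound of order $k^{-\beta}$. With four moments, the sufficient condition quoted above is $\beta>6$.

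| Errors | $(\ln T/T)^{2/5}$ is attainable in probability if and only if |
|---|---|
| heterogeneous, mean zero, four moments | $\beta>2$ |
| stationary, mean zero, four moments | $\beta\ge 8/7$ |
| heterogeneous, sign-symmetric, tight | $\beta\ge 1/4$ |
| stationary, tight, trend up to its level | $\beta\ge 1/4$ |

Three conclusions follow. First, under symmetry, or under stationarity when the level is not of interest, neither moments nor summable mixing coefficients are needed in general. Second, dropping stationarity has a cost for mean-zero errors, and no estimator avoids it. Third, if mixing is assumed for each parameter value separately, as in Matsuoka and Torrent (2026), each parameter dimension adds exactly $1/2$ to the exponent $1/(2p)$. Under joint mixing it adds nothing.

For symmetric or stationary errors, our estimator clips partial sums at every dyadic scale. The construction draws on the score function of Huber (1964), the dyadic variance recursion of Ibragimov (1975) and the Cantor-like blocks of Merlevède et al. (2011). Error probabilities are then reduced by medians of block statistics (Nemirovsky and Yudin, 1983) and by iterated medians (Rousseeuw and Bassett, 1990). Bandwidths are combined in the manner of Lepski (1991) and Devroye et al. (2016). The lower bounds use standard testing arguments (Tsybakov, 2009) and errors that imitate the signal, a device also used by Neumann and Leucht (2025).

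Section 2 states the general results. Section 3 applies them to regression with polynomially mixing errors, and Section 4 concludes. The proofs are in Appendix A and the supporting lemmas in Appendix B.

## 2 General results for trend estimation

We observe
$$
Y_t(\gamma)=g(t/T,\gamma)+\epsilon_t(\gamma),\qquad t=1,\dots,T,\quad \gamma\in\Theta=[0,1]^m. \tag{1}
$$
The errors form a triangular array whose index $T$ is suppressed. The case $m=0$ means that there is no parameter.

For $\sigma$-fields $\mathcal F$ and $\mathcal F'$, let $\alpha(\mathcal F,\mathcal F')$ be the supremum of $|P(E\cap E')-P(E)P(E')|$ over $E\in\mathcal F$ and $E'\in\mathcal F'$. Fix a nonincreasing sequence $a(k)\in[0,1/4]$, $k\ge1$, and set $a(u)=a(\lceil u\rceil)$ for real $u>0$.

**A.1 [Strong Mixing]** One of the following holds for all $t,k\ge1$ with $t+k\le T$.

- *Separate mixing.* For every $\gamma$,
$$\alpha\big(\sigma(\epsilon_i(\gamma):i\le t),\ \sigma(\epsilon_i(\gamma):i\ge t+k)\big)\le a(k).$$
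In this case put $d=m$.
- *Joint mixing.* The same bound holds when both $\sigma$-fields are generated by all $\gamma\in\Theta$ together. In this case put $d=0$.

**A.2 [Centering]** One of the following holds for all $t$ and $\gamma$.

- **(M)** $E\epsilon_t(\gamma)=0$ and $E|\epsilon_t(\gamma)|^s\le1$, for a fixed $s>2$.
- **(Sy)** The vector $(\epsilon_1(\gamma),\dots,\epsilon_T(\gamma))$ has the same law as its negative, and $P(|\epsilon_t(\gamma)|>1)\le1/16$.
- **(St)** This vector is strictly stationary, and $P(|\epsilon_t(\gamma)|>1)\le1/16$.

**A.3 [Smoothness]** For fixed $p,L>0$ and $\nu=\lceil p\rceil-1$,
$$
|\partial_x^\nu g(x,\gamma)-\partial_x^\nu g(x',\gamma)|\le L|x-x'|^{p-\nu},\qquad
|g(x,\gamma)-g(x,\gamma')|\le L|\gamma-\gamma'|_\infty .
$$

A *model* consists of all trends and error laws that satisfy A.3, a chosen version of A.1 and a chosen version of A.2. We write $\sup P$ for the supremum over the model.

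Cases (M) and (Sy) allow the error law to change arbitrarily over time. The quantile bound in (Sy) and (St) only fixes the unit of measurement, since every uniformly tight array satisfies it after rescaling. Under (St) the level of the trend is not identified, so the target is
$$g^\circ(x,\gamma)=g(x,\gamma)-g(0,\gamma).$$
In the other two cases the target is $g^\circ=g$.

Case (M) with separate mixing corresponds to the setting of Matsuoka and Torrent (2026), with a smooth mean and a compact parameter set. They also require the errors to be Lipschitz in $\gamma$. Our upper bounds do not use this, and the errors in our lower bounds are $1$-Lipschitz in $\gamma$. The results therefore hold with or without that requirement.

Let $\|\cdot\|$ be the supremum norm on $[0,1]\times\Theta$, and put
$$
h_T=\Big(\frac{\ln T}{T}\Big)^{1/(2p+1)},\qquad D=1+dp.
$$
Stone's rate is $h_T^p$. The letters $c$ and $C$ denote positive constants that may change between occurrences. They do not depend on $T$, on the bandwidth or on the member of the model.

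### 2.1 Uniform convergence in probability

The first theorem describes the smallest possible probability of an error of size $h^p$. Its upper bound uses the following condition.

**A.4 [Minimal Decay]** Under (Sy) or (St), $a(k)\le Ak^{-b}$ for some $A,b>0$. Under (M), $\sum_k k^{2/(s-2)}a(k)\le A<\infty$.

**Theorem 1.** *Consider any model defined by A.1–A.3.*

*(i) If A.4 holds, there is an estimator $\hat g$ such that, for all large $T$ and all $h\in[h_T,c]$,*
$$
\sup P\big(\|\hat g-g^\circ\|>Ch^p\big)\le C\Big\{\frac{a(Th)}{h^D}+\frac1{T^2}\Big\}. \tag{2}
$$
*The estimator depends on $a$ only through the constants in A.4.*

*(ii) For every $a$, every $T$, every $h\in(0,1/2]$ and every estimator $\tilde g$,*
$$
\sup P\big(\|\tilde g-g^\circ\|\ge ch^p\big)\ge\frac1{50}\min\Big\{1,\frac{a(Th)}{h^D}\Big\}. \tag{3}
$$

The ratio in these bounds has a simple reading. There are $1/h$ time windows and, under separate mixing, $h^{-mp}$ distinguishable parameter values. On each of the resulting $h^{-D}$ cells, the errors can imitate a smooth bump with probability about $a(Th)$.

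A rate $r_T$ is called *attainable in probability* if some estimators satisfy
$$
\lim_{R\to\infty}\limsup_{T\to\infty}\ \sup P\big(\|\hat g-g^\circ\|>Rr_T\big)=0.
$$
It is *optimal* if, in addition, $\liminf_T\inf_{\tilde g}\sup P(\|\tilde g-g^\circ\|\ge cr_T)>0$ for some $c>0$.

**Theorem 2.** *Consider any model defined by A.1–A.3.*

*(i) Under (Sy) or (St), the rate $h_T^p$ is attainable in probability if and only if*
$$
a(k)=O\Big\{\Big(\frac{\ln k}{k}\Big)^{\frac1{2p}+\frac d2}\Big\}. \tag{4}
$$
*Under (M), it is attainable in probability if and only if (4) holds and*
$$
\sum_{k\ge1}k^{2/(s-2)}a(k)<\infty. \tag{5}
$$

*(ii) If A.4 holds, the optimal rate is $\max(h_T,h_T^*)^p$, where $h_T^*=\inf\{h>0:a(Th)\le h^D\}$.*

Beyond monotonicity, part (i) asks for no regularity of $a$. When $a(k)\asymp k^{-\beta}$, condition (4) reads $\beta\ge1/(2p)+d/2$, condition (5) reads $\beta>s/(s-2)$, and $h_T^*\asymp T^{-\beta/(\beta+D)}$.

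Condition (5) is familiar from the central limit theory of partial sums (Rio, 1993; Doukhan et al., 1994). Theorem 2 shows that it is necessary for every estimator when the errors are heterogeneous and only known to have mean zero. Under symmetry it plays no role.

### 2.2 Almost sure uniform convergence

A rate $r_T$ is called *attainable almost surely* if some estimators satisfy $\|\hat g-g^\circ\|=O(r_T)$ almost surely for every triangular array whose rows belong to the model. The rows may have any joint law. As in the minimax definition above, the trend may vary with $T$.

**Theorem 3.** *Consider any model defined by A.1–A.3. Under (Sy) or (St), the rate $h_T^p$ is attainable almost surely if and only if*
$$
\sum_{k\ge2}\Big(\frac{k}{\ln k}\Big)^{\frac1p+\frac d2}a(k)<\infty. \tag{6}
$$
*Under (M), it is attainable almost surely if and only if (5) and (6) both hold.*

Thus almost sure convergence replaces (4) by the stronger condition (6), but it needs no extra moments. In particular, the restriction $s>4$ used for kernel averages is not a feature of the estimation problem.

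## 3 Application to a nonparametric regression model

Let $m=0$, so that $Y_t=g(t/T)+\epsilon_t$. Matsuoka and Torrent (2026) study this model with $p=2$ and time-varying autoregressive errors that mix geometrically. For geometrically mixing mean-zero errors with bounded moments of any order $s>2$, Theorem 3 gives the rate $(\ln T/T)^{2/5}$ almost surely. We now turn to slower mixing.

### 3.1 Minimax rates under polynomial mixing

Besides the models of Section 2, we consider the classical *stationary mean-zero model*. Its errors are strictly stationary and satisfy (M), and the target is $g$ itself, including its level.

**Theorem 4.** *Let $m=0$ and $a(k)\asymp k^{-\beta}$ with $\beta>0$, and assume A.1 and A.3. Put*
$$
r_T=\Big(\frac{\ln T}{T}\Big)^{\frac p{2p+1}}+T^{-\frac{p\beta}{\beta+1}},\qquad
\kappa=\frac{\beta}{\beta+1}\Big(1-\frac1s\Big).
$$
*The optimal rate is*

*(i) $r_T$ under (Sy) or (St);*

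*(ii) $r_T+T^{-\kappa}$ in the stationary mean-zero model;*

*(iii) $r_T+(\ln T/T)^{p\kappa/(p+\kappa)}$ under (M), provided that $\kappa\ne1/2$.*

At $\kappa=1/2$, Theorem 2 shows that Stone's rate is unattainable under (M). We do not determine the exact rate there.

The gap between (ii) and (iii) is the cost of heterogeneity. Rare long episodes may contribute to the mean of the errors without appearing in the sample. Under stationarity they distort a single constant, which is estimated from all $T$ observations. Under heterogeneity they may distort each window differently. The table in Section 1 follows from Theorems 2 and 4 with $p=2$ and $s=4$.

### 3.2 An example with long memory

Consider the error-duration model of Parke (1999),
$$
\epsilon_t=\sum_{i\le t}\sigma_i\,1\{R_i>t-i\}.
$$
The $\sigma_i$ are random signs, the $R_i$ are nonnegative integer durations with $P(R_i>k)=c(k+1)^{-1-\beta}$, and all are independent. Then
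$$
\operatorname{Cov}(\epsilon_t,\epsilon_{t+k})=\sum_{j\ge k}P(R_0>j)\asymp k^{-\beta}.
$$
The same sum bounds the probability that a shock born by time $t$ is still alive at time $t+k$. By Lemma 1(d), it also bounds the mixing coefficient at lag $k$. For small $c$, condition (Sy) holds.

Take $p=2$ and $\beta=1/4$. Theorem 2 gives the uniform rate $(\ln T/T)^{2/5}$, although the covariances are far from summable.

Kernel averages behave very differently. Let $K\ge0$ be continuous with $K(0)>0$, and let $h\to0$ with $Th\to\infty$. With probability bounded away from zero, some $i\in[1,T/2]$ has $R_i>T^{1/(1+\beta)}$. At $x=i/T$, this shock contributes at least $c\min\{1,R_i/(Th)\}$ in absolute value to the kernel average. Its sign is independent of everything else. Hence, with probability bounded away from zero,
$$
\sup_x\Big|\frac1{Th}\sum_{t=1}^TK\Big(\frac{t/T-x}{h}\Big)\epsilon_t\Big|\ge c\min\{1,\ T^{-\beta/(1+\beta)}/h\}.
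$$
For $\beta=1/4$ and $h=h_T$, the right side is of order $(\ln T)^{-1/5}$.

## 4 Conclusion

We have characterized the mixing bounds under which a smooth trend on a fixed grid can be estimated at Stone's uniform rate, both in probability and almost surely. For symmetric errors, and for the shape of the trend under stationary errors, the only obstruction is that the errors may imitate a bump of the trend. For heterogeneous mean-zero errors, condition (5) must be added.

The results concern rates. The estimator uses $p$, $L$, the scale of the errors and the constants in A.4, and its numerical constants have not been optimized for practical use.

## Appendix A: Proofs

A *window* $W$ is a set of consecutive times in $\{1,\dots,T\}$, and $y_W=(y_t)_{t\in W}$. A *location statistic* is a map $M:\mathbb R^n\to\mathbb R$ that is nondecreasing in each argument and satisfies $M(y+u\mathbf 1)=M(y)+u$. Every such map obeys
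$$
\min_t v_t\le M(y+v)-M(y)\le\max_t v_t. \tag{7}
$$

Let $0<\rho\le1/2$. A model has *property $\mathcal L(\rho)$* if $a(k)\le Ak^{-b}$ for some $A,b>0$ and there are location statistics $M_n$ such that
$$
P\big(|M_n(\epsilon_W(\gamma))-\mu_n(\gamma)|>Cn^{-\rho}\big)\le\tfrac1{16} \tag{8}
$$
for every error law in the model, every $\gamma$ and every window $W$ of length $n$. The number $\mu_n(\gamma)$ may depend on the error law but not on $W$. It must be zero under (M) and (Sy).

For the lower bounds, fix a smooth $\omega:\mathbb R\to[0,1]$ that vanishes outside $(0,1)$ and has maximum one. Fix $0<c_0\le\min(1/8,L/4)$ so small that $c_0\omega$ satisfies the Hölder bound in A.3.

### Proof of Theorem 1(i)

We show that property $\mathcal L(\rho)$ implies (2) for all $h\in[\underline h,c]$, where
$$\underline h=(\ln T/T)^{\rho/(p+\rho)}.$$
By Lemmas 2 and 3(a), A.4 implies $\mathcal L(1/2)$. For $\rho=1/2$ we have $\underline h=h_T$.

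*Step 1: a fixed bandwidth.* Choose $B$ so large that $n\ge T^{p/(p+\rho)}$ implies $n^B\ge\max\{T^4,(2T^p)^m\}$. Take $C_0$, $M_n^*$ and $\mu=\mu_n^*$ from Lemma 4, with $n=\lceil C_0Th\rceil$. Let $h\in[\underline h,h_0]$, where $h_0$ is a small constant. For large $T$,
$$
T^{p/(p+\rho)}\le n\le \frac{T}{2\nu+2},\qquad \Big(\frac{\ln n}{n}\Big)^\rho\le h^p .
$$

Cover $[0,1]$ by at most $2/h$ cells of the form $[t_0/T,\,(t_0+(2\nu+2)n)/T]\subset[0,1]$, with $t_0$ an integer. Split the times $t_0+1,\dots,t_0+(2\nu+2)n$ into windows of length $n$, and keep the $\nu+1$ odd-numbered ones. Let $\Gamma$ be an $h^p$-net of $\Theta$ with at most $(2h^{-p})^m$ points.

Let $\mathcal E_h$ be the event that $|M_n^*(\epsilon_W(\gamma))-\mu(\gamma)|\le C_0h^p$ for all kept windows $W$ and all $\gamma\in\Gamma$. Lemma 4 and a union bound over the windows give
$$
P(\mathcal E_h^c)\le C\{T^{-3}+a(Th)h^{-D}\}. \tag{9}
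$$

Fix a cell and $\gamma\in\Gamma$. Let $Q_0$ be $\mu(\gamma)$ plus the Taylor polynomial of degree $\nu$ of $g(\cdot,\gamma)$ at the left end of the cell. On the cell, $|g(\cdot,\gamma)+\mu(\gamma)-Q_0|\le Ch^p$. For a polynomial $Q$, write
$$
F_W(Q)=M_n^*\big((Y_t(\gamma)-Q(t/T))_{t\in W}\big).
$$
By (7), on $\mathcal E_h$ we have $|F_W(Q_0)|\le C_1h^p$ for each kept window of the cell.

Enumerate the polynomials of degree at most $\nu$ with rational coefficients. Let $\hat Q$ be the first one with $|F_W(\hat Q)|\le2C_1h^p$ for all kept windows of the cell, and let $\hat Q=0$ if there is none. On $\mathcal E_h$ such a polynomial exists, again by (7).

By (7) and the intermediate value theorem, the convex hull of each $W/T$ then contains a point at which $|\hat Q-Q_0|\le3C_1h^p$. These $\nu+1$ points are at least $n/T$ apart, and the cell has length $(2\nu+2)n/T$. Lagrange interpolation gives $|\hat Q-Q_0|\le Ch^p$ on the whole cell.

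Define $\hat g_h(x,\gamma)=\hat Q(x)$, using the first cell that contains $x$. Under (St), subtract the value at $x=0$, which removes $\mu(\gamma)$. Extend the estimator to $\Theta$ by using a nearest point of $\Gamma$. By A.3,
$$
\|\hat g_h-g^\circ\|\le C_2h^p\quad\text{on }\mathcal E_h. \tag{10}
$$

*Step 2: one estimator for all bandwidths.* Let $H=\{2^j\underline h:j\ge0\}\cap(0,h_0]$. Let $\hat h$ be the smallest $h\in H$ such that
$$
\|\hat g_h-\hat g_{h'}\|\le2C_2(h')^p\quad\text{for all }h'\in H\text{ with }h'\ge h.
$$
The largest element of $H$ always qualifies. Put $\hat g=\hat g_{\hat h}$.

Fix $h\in H$, and suppose that $\mathcal E_{h'}$ occurs for all $h'\ge h$ in $H$. By (10), $h$ qualifies. Hence $\hat h\le h$ and
$$\|\hat g-g^\circ\|\le\|\hat g_{\hat h}-\hat g_h\|+\|\hat g_h-g^\circ\|\le3C_2h^p.$$
Now sum (9) over $h'\ge h$. Since $a$ is nonincreasing, $(h')^{-D}$ decreases geometrically and $|H|\le T$, we obtain (2). For any other $h\in[\underline h,h_0/2]$, round up to the next element of $H$. ∎

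### Proof of Theorem 1(ii)

Let $J=\lceil h^{-p}\rceil$. If $d>0$, split $\Theta$ into $J^d$ equal cubes with centres $\gamma_l$, and put $\Lambda_l(\gamma)=(1-2J|\gamma-\gamma_l|_\infty)_+$. If $d=0$, use the single function $\Lambda_1=1$. For $i\in\mathbb Z$, define
$$
f_{il}(x,\gamma)=c_0h^p\,\omega\Big(\frac{x-i/T}{h}\Big)\Lambda_l(\gamma).
$$
Each $f_{il}$ satisfies A.3, because $Jh^p\le2$. For $0\le i\le T/2$, it vanishes at $x=0$ and has norm $c_0h^p$.

Put $\pi=\min\{1,a(Th)h^{-D}\}$ and $\lambda=\pi/(16TJ^d)$. With independent Bernoulli($\lambda$) variables $\zeta_{il}^\pm$, set
$$
\epsilon_t(\gamma)=\max_{i,l}\zeta_{il}^+f_{il}(t/T,\gamma)-\max_{i,l}\zeta_{il}^-f_{il}(t/T,\gamma).
$$
These errors are stationary, symmetric, bounded by one and $1$-Lipschitz in $\gamma$. They satisfy all three versions of A.2.

For fixed $\gamma$, at most one $\Lambda_l(\gamma)$ is nonzero. Thus at most $2Th$ of the Bernoulli variables influence both $(\epsilon_i(\gamma))_{i\le t}$ and $(\epsilon_i(\gamma))_{i\ge t+k}$, and none does if $k\ge Th$. Setting these variables to zero in the second vector makes it independent of the first. By Lemma 1(d), the mixing coefficient at a lag $k<Th$ is at most
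$$
2Th\lambda\le\pi h^D\le a(Th)\le a(k).
$$
When $d=0$ the errors do not depend on $\gamma$, so mixing is joint. Hence A.1 holds in both cases.

Only the variables with $|i|<T$ affect the sample, and there are at most $4TJ^d$ of them. Let $E$ be the event that exactly one of them equals one, and that it is some $\zeta_{il}^+$ with $0\le i\le T/2$. Then
$$
P(E)\ge\tfrac12TJ^d\lambda\,(1-4TJ^d\lambda)\ge\pi/50.
$$
On $E$, the data with trend zero coincide with the noise-free data with trend $f_{il}$.

The noise-free data also come from a member of the model. If $\tilde g$ has error at least $c_0h^p/2$ for one of these members, it fails there with probability one. Otherwise $\|\tilde g\|>c_0h^p/2$ on $E$, while the true trend is zero. Either way, (3) holds. ∎

### Proof of Theorem 2

*Step 1: condition (4).* Fix $R>0$. The function $T\mapsto RTh_T$ tends to infinity, and its derivative is of order $h_T\to0$. Hence $k=\lceil RTh_T\rceil$ takes every large integer value. Since $h_T^{2p}=\ln T/(Th_T)$,
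$$
h_T\asymp\Big(\frac{\ln k}{k}\Big)^{\frac1{2p}},\qquad
\#\{T:\lceil RTh_T\rceil=k\}\asymp\Big(\frac{k}{\ln k}\Big)^{\frac1{2p}}. \tag{11}
$$
Therefore (4) is equivalent to $a(RTh_T)=O(h_T^D)$, for any one $R$.

Suppose that (4) holds, together with (5) under (M). Then A.4 holds. With $h=Rh_T$ and $R\ge1$, the right side of (2) is at most $C(R^{-D}+T^{-2})$. So the rate is attainable.

Conversely, suppose that the rate is attainable. For some $R$, the left side of (3) with $h=Rh_T$ is then eventually below $1/50$. This forces $a(RTh_T)<(Rh_T)^D$, and (4) follows.

*Step 2: the Gaussian lower bound.* For $N=\lfloor1/(2h)\rfloor$, define
$$
g_j(x)=c_0h^p\,\omega(x/h-2j+1),\qquad j=1,\dots,N. \tag{12}
$$
These trends satisfy A.3, vanish at zero and have supports at least $h$ apart.

Take independent $N(0,V)$ errors that do not depend on $\gamma$, with $V$ small enough for A.2. The likelihood ratios $Z_j$ of the trends $g_j$ against the trend zero are independent under the latter. They satisfy
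$$
\ln E_0Z_j^2\le(1+o(1))\,Th^{2p+1}/V. \tag{13}
$$
Choose $h$ so that $Th^{2p+1}=V\ln T/(4p+2)$. Then $\ln N\sim\ln T/(2p+1)$, so $\max_jE_0Z_j^2=o(N)$. Lemma 5 gives
$$
\liminf_T\ \inf_{\tilde g}\ \sup P\big(\|\tilde g-g^\circ\|\ge cV^{p/(2p+1)}h_T^p\big)\ge\tfrac12, \tag{14}
$$
where $c$ does not depend on $V$.

*Step 3: necessity of (5).* Suppose that (5) fails under (M). We prove (14) for arbitrarily large $V$, which rules out the rate $h_T^p$.

Put $u=s/(s-2)$. Then $a(k)>0$ for all $k$, and $\sum_j2^{ju}a(2^j)=\infty$. Fix $J$, and define $\pi_1,\dots,\pi_J\ge0$ by $\sum_{i=j}^J\pi_i=a(2^j)/2$. Summation by parts gives
$$
S:=\sum_{j=1}^J2^{ju}\pi_j\ge\frac14\sum_{j=1}^J2^{ju}a(2^j).
$$
Thus $S\to\infty$ as $J\to\infty$.

Let $n=2^J$ and $w_j=(2^{ju}/S)^{1/s}$. Define
$$
\xi_t=c_1\Big(\sigma_t+\sum_{j=1}^Jw_j\,\eta_{j,\lceil t/2^j\rceil}\Big),\qquad t=1,\dots,n.
$$
Here the $\sigma_t$ are random signs, the $\eta_{j,i}\in\{0,\pm1\}$ are symmetric with $P(\eta_{j,i}\ne0)=\pi_j$, and all are independent. The vector $\xi$ has three properties.

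- The $w_j$ grow geometrically, so the sum over $j$ is at most a constant depending on $s$ times its largest term in absolute value. Since $\sum_jw_j^s\pi_j=1$, we can choose $c_1=c_1(s)$ so that $\|\xi_t\|_s\le1/2$.
- For each $j$ with $2^j>k$, at most one $\eta_{j,i}$ influences both sides of a lag $k$. For other $j$, none does. By Lemma 1(d), the mixing coefficients are at most $a(k)/2$.
- The covariance matrix $\Sigma$ is nonsingular and satisfies $\Sigma\mathbf 1=V\mathbf 1$. Since $1+2u/s=u$,
$$
V=c_1^2\Big(1+\sum_j2^jw_j^2\pi_j\Big)=c_1^2\big(1+S^{1-2/s}\big).
$$

So $V$ can be made arbitrarily large. Keep $J$ fixed and let $T\to\infty$, with $h$ as in Step 2.

Under $P_0$, the data are the first $T$ terms of a sequence of independent copies of $\xi$. Under $P_j$, multiply the law of each block by $1+v^\top\Sigma^{-1}\xi$, where $v$ is the vector of the values $g_j(t/T)$ on that block. This factor has expectation one and tends to one uniformly. For large $T$ it is therefore a density, and under it the block has mean exactly $v$.

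The blocks remain independent, and their laws converge in total variation to that of $\xi$. Since $a(n)>0$, the errors $Y_t-g_j(t/T)$ satisfy A.1 and (M) for large $T$.

For large $T$ no block meets two supports, so the likelihood ratios are independent under $P_0$. Their second moments are
$$E_0Z_j^2=\prod_{\text{blocks}}(1+v^\top\Sigma^{-1}v).$$
Write $v=\bar v\mathbf 1+v'$ with $v'\perp\mathbf 1$. Then $|\bar v|\le h^p$ and $|v'|=O(h^p/(Th))$. Consequently
$$
v^\top\Sigma^{-1}v\le nh^{2p}/V+o(h^{2p}).
$$
At most $Th/n+3$ blocks contribute to the product. This gives (13), and hence (14).

*Step 4: part (ii).* Let $\bar h=2\max(h_T,h_T^*)$. Under A.4 it tends to zero, and $a(T\bar h)\le\bar h^D$. Applying (2) with $h=R\bar h$ shows that $\bar h^p$ is attainable. For the lower bound, use Step 2 when $h_T^*\le h_T$, and use (3) with $h=h_T^*/2$ otherwise. ∎

### Proof of Theorem 3

By (11), for each fixed $R>0$, condition (6) is equivalent to
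$$
\sum_Ta(RTh_T)\,h_T^{-D}<\infty.
$$
Condition (6) also implies $a(k)=O(1/k)$. So A.4 holds under the stated conditions. Sufficiency now follows from (2) with $h=h_T$ and the Borel–Cantelli lemma.

Suppose that (6) fails. Then $\sum_T\min\{1,a(RTh_T)(Rh_T)^{-D}\}=\infty$ for every $R$. The series still diverges when $R$ is replaced by a sequence $R_T\to\infty$ that grows slowly enough, and we may require $R_Th_T\to0$.

Given any estimators, (3) supplies members of the model for which the probabilities of an error of at least $c(R_Th_T)^p$ are not summable. Take these members as independent rows. By the second Borel–Cantelli lemma, such errors occur infinitely often almost surely.

If (5) fails under (M), then (14) holds for arbitrarily large $V$. Hence, for some $R_T\to\infty$ and all large $T$, an error of at least $R_Th_T^p$ has probability at least $1/4$ for some member of the model. Independent rows give the same conclusion. ∎

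### Proof of Theorem 4

Part (i) is Theorem 2(ii). The errors used in the proof of (3), and the Gaussian errors used for (14), are stationary and satisfy (M). So $r_T$ is a lower bound in parts (ii) and (iii) as well.

*Part (ii).* After division by four, the errors satisfy (St). By part (i), there is an estimator $\hat g$ of $g-g(0)$ with rate $r_T$. Put
$$
\tilde g=\hat g+\frac1T\sum_{t=1}^T\{Y_t-\hat g(t/T)\}.
$$
Then $\|\tilde g-g\|\le2\|\hat g-g+g(0)\|+|T^{-1}\sum_t\epsilon_t|$. Lemma 3(b) gives the upper bound.

For the remaining lower bound, let $k=\lceil T^{1/(1+\beta)}\rceil$, and let the $\zeta_i$ be independent Bernoulli($c/T$) variables. Put
$$
I_t=\max_{t-k<i\le t}\zeta_i,\qquad \pi=EI_t\asymp k/T,\qquad \epsilon_t=\tfrac12\pi^{-1/s}(I_t-\pi).
$$
These errors are stationary and satisfy (M). Their mixing coefficients vanish from lag $k$ on. At smaller lags they are at most $ck/T$ by Lemma 1(d), and this is at most $a(k)$ for small $c$.

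With probability at least $1-2c$, all the $I_t$ vanish. The data with trend zero then equal the noise-free data with the constant trend $-\frac12\pi^{1-1/s}$. Since $\pi^{1-1/s}\asymp T^{-\kappa}$, the last argument in the proof of (3) gives the lower bound $T^{-\kappa}$.

*Part (iii).* If $\kappa>1/2$, then (5) holds and the extra term is $O(h_T^p)$. Theorem 2(ii) applies.

Let $\kappa<1/2$. Lemma 3(b) gives property $\mathcal L(\kappa)$. The proof of Theorem 1(i) then gives (2) for $h\ge(\ln T/T)^{\kappa/(p+\kappa)}$. The upper bound follows as in Step 4 of the proof of Theorem 2.

For the remaining lower bound, use the trends (12) with
$$
h=(\delta\ln T/T)^{\kappa/(p+\kappa)},\qquad \pi=h^{ps/(s-1)},\qquad k=\lfloor c\pi^{-1/\beta}\rfloor .
$$
Here $\delta>0$ is chosen below, and $c$ is small enough that $\pi\le a(k)$. Split the times in the support of each $g_j$ into at most $Th/k+2$ blocks of length at most $k$. Attach independent Bernoulli($\pi$) variables $I$ to the blocks.

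Under $P_0$, let $Y_t=g_j(t/T)(1-I/\pi)$ on the support of $g_j$, where $I$ belongs to the block containing $t$. Let $Y_t=0$ outside the supports. The trend is zero, $\|Y_t\|_s\le2c_0\le1$, and A.1 holds by Lemma 1(d).

Let $P_j$ be $P_0$ conditioned on $I=0$ for all blocks in the support of $g_j$. This is a member of the model with trend $g_j$. The likelihood ratios are independent under $P_0$, and
$$
\ln E_0Z_j^2\le2\pi(Th/k+2)\le C\,Th^{1+p/\kappa}+o(1)=C\delta\ln T+o(1).
$$
For small $\delta$, we have $\max_jE_0Z_j^2=o(N)$. Lemma 5 gives the lower bound $ch^p$. ∎

**Technical Remarks.**

(i) Clipping at every scale is what removes the need for summable dependence. In Lemma 2, the normalized sum over $2^j$ observations is bounded by a multiple of $j$. Scale $j$ therefore adds only $O(j^2a(2^{j/2}))$ to the variance.

(ii) Clipping also moves the centre of the distribution. Under (Sy) the shift is zero, and under (St) it is the same in every window. Under (M) it may vary between windows. Step 3 of the proof of Theorem 2 shows that no estimator can then dispense with (5).

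## Appendix B: Auxiliary Results

We first collect four facts about strong mixing. Part (a) is Theorem 1.1 of Rio (1993). Part (b) is a version of an inequality of Dehling and Philipp (1982). Part (c) is a weak form of the coupling in Chapter 5 of Rio (2017).

**Lemma 1.** *For random elements $U$ and $V$, write $\alpha=\alpha(\sigma(U),\sigma(V))$.*

*(a) If $U$ and $V$ are real and square integrable, then*
$$|\operatorname{Cov}(U,V)|\le2\int_0^{2\alpha}Q_U(u)Q_V(u)\,du,$$
*where $Q_U(u)=\inf\{x\ge0:P(|U|>x)\le u\}$. In particular, the covariance is bounded in absolute value by $4\alpha\|U\|_\infty\|V\|_\infty$ and by $4\alpha^{1-2/s}\|U\|_s\|V\|_s$.*

*(b) If $U$ and $V$ take finitely many values in a Euclidean space, and $|U|^2,|V|^2\le u$, then*
$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le8\alpha u.$$

*(c) Let $|X_i|\le K$ and $\alpha(\sigma(X_1,\dots,X_{i-1}),\sigma(X_i))\le\delta$ for $i\le r$. Let the $X_i^*$ be independent, with the same marginal laws as the $X_i$. For every $1$-Lipschitz $f$,*
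$$
\Big|Ef\Big(\sum_{i\le r} X_i\Big)-Ef\Big(\sum_{i\le r} X_i^*\Big)\Big|\le8rK\delta.
$$

*(d) If $P(V\ne V')\le\delta$ for some $V'$ independent of $U$, then $\alpha\le\delta$.*

*Proof.* (b) Put $c_{xy}=P(U=x,V=y)-P(U=x)P(V=y)$. By (a), $|\sum c_{xy}e_xe'_y|\le4\alpha$ for all $e_x,e'_y\in[-1,1]$. Grothendieck's inequality states that such a bound persists, up to a factor $K_G<2$, when the products $e_xe'_y$ are replaced by inner products of vectors in the unit ball of a real Hilbert space (Krivine, 1979). Apply it to the vectors $x/\sqrt u$ and $y/\sqrt u$.

(c) Take the $X_i^*$ independent of the $X_i$, and replace the variables one at a time, starting with the last. Put $S=X_1+\dots+X_{i-1}$ and $f_i(x)=Ef(x+X_{i+1}^*+\dots+X_r^*)$. Then
$$
Ef_i(S+X_i)-Ef_i(S+X_i^*)=\int_{-K}^K\operatorname{Cov}\big(f_i'(S+u),1\{X_i>u\}\big)\,du.
$$
By (a), this is at most $8K\delta$ in absolute value.

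(d) For measurable sets $F$ and $G$,
$$\operatorname{Cov}(1_F(U),1_G(V))=E\big[(1_F(U)-P(U\in F))(1_G(V)-1_G(V'))\big].$$
The right side is at most $\delta$ in absolute value. ∎

The next lemma gives root-$n$ accuracy under any polynomial mixing rate, without moments.

**Lemma 2.** *Under (Sy) or (St), if $a(k)\le Ak^{-b}$ for some $A,b>0$, then property $\mathcal L(1/2)$ holds.*

*Proof.* Fix $\gamma$ and omit it from the notation.

*Construction.* Put $\tau_0=4$ and $\tau_j=200j$ for $j\ge1$. Let $\psi_j(x)=\max\{-\tau_j,\min(x,\tau_j)\}$. Let $q_j=q\lceil2^{j/2}\rceil$, where the integer $q$ is so large that
$$
4A\sum_{j\ge1}\tau_{j-1}^2\,q_j^{-b}\le1. \tag{15}
$$
Define $\ell_0=1$ and $\ell_j=2\ell_{j-1}+q_j$. Then $\ell_j\le C2^j$.

A window of length $\ell_j$ is said to have level $j$. For $j\ge1$, its children $W'$ and $W''$ are its first and last $\ell_{j-1}$ times. For data $y$, define recursively
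$$
Z_{\{t\}}=y_t,\qquad Z_W=\frac{X_{W'}+X_{W''}}{\sqrt2},\qquad X_W=\psi_j(Z_W),
$$
where $j$ is the level of $W$. Each $X_W$ is a continuous, odd and coordinatewise nondecreasing function of $y$.

Given a window of length $n$, let $J$ be the largest integer with $\ell_J\le n$. Let $W_0$ consist of the first $\ell_J$ times of the window, and put
$$
M_n(y)=-\inf\{\theta:X_{W_0}(y+\theta\mathbf 1)\ge0\}.
$$
This number is finite, because $X_{W_0}(y+\theta\mathbf 1)$ tends to a positive constant as $\theta\to\infty$ and to a negative constant as $\theta\to-\infty$. The map $M_n$ is a location statistic.

If $2^{J/2}<50$, then $n$ is bounded. In that case we use $M_n(y)=y_1$ and $\mu_n=0$ instead, and (8) follows from A.2. Assume from now on that $2^{J/2}\ge50$. Write $X_W(\theta)$ and $Z_W(\theta)$ for the values at $y=\epsilon+\theta\mathbf 1$.

*Variance.* At level zero, $\operatorname{Var}X_W(\theta)\le16$. A $1$-Lipschitz map does not increase variance. At level $j\ge1$, Lemma 1(a) therefore gives
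$$
\operatorname{Var}X_W\le\operatorname{Var}Z_W\le\tfrac12(\operatorname{Var}X_{W'}+\operatorname{Var}X_{W''})+4\tau_{j-1}^2a(q_j).
$$
By (15), for every $\theta$ and every level $j\ge1$,
$$
\operatorname{Var}X_W(\theta)\le\operatorname{Var}Z_W(\theta)\le17. \tag{16}
$$

*Centering.* We claim that there is a $\theta_0$, not depending on the position of $W_0$, such that
$$
|\theta_0|<2,\qquad EX_{W_0}(\theta_0)=0,\qquad |EZ_W(\theta_0)|\le1\ \text{ at levels }1,\dots,J. \tag{17}
$$
Under (Sy), oddness shows that $\theta_0=0$ works.

Under (St), the mean $e_j(\theta)=EX_W(\theta)$ depends only on the level $j$ of $W$. The function $e_J$ is continuous and takes both signs. Let $\theta_0$ be one of its zeros. We show by downward induction that $|e_j(\theta_0)|\le1/2$.

Suppose that this holds for some $j\ge1$, and write $Z=Z_W(\theta_0)$ for a window of level $j$. By (16), $|\psi_j(EZ)|\le1/2+\sqrt{17}<5$. Hence $|EZ|<5$ and $EZ^2\le42$. It follows that
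$$
|EZ-e_j(\theta_0)|\le E(|Z|-\tau_j)_+\le\frac{EZ^2}{4\tau_j}<\frac15 .
$$
Thus $|EZ|\le0.7$, and $|e_{j-1}(\theta_0)|=|EZ|/\sqrt2<1/2$. This completes the induction.

Finally, A.2 gives $e_0(2)\ge15/16-4/16>1/2$, and likewise $e_0(-2)<-1/2$. Since $e_0$ is nondecreasing, $|\theta_0|<2$. This proves (17).

*Slope.* Let $\delta=50\cdot2^{-J/2}\le1$ and $|\theta-\theta_0|\le\delta$. At level zero,
$$P(|Z_{\{t\}}(\theta)|\ge4)\le P(|\epsilon_t|>1)\le1/16.$$
At level $j\ge1$, the map $\theta\mapsto Z_W(\theta)$ is $2^{j/2}$-Lipschitz. So $|EZ_W(\theta)|\le51$ by (17), and (16) gives
$$
P(|Z_W(\theta)|\ge\tau_j)\le\frac{17+51^2}{(200j)^2}.
$$
These bounds sum to less than $1/2$ over all levels.

The tree below $W_0$ has $2^J$ leaves. For each leaf, with probability at least $1/2$, no clipping is active on its path to the root. Each such leaf contributes $2^{-J/2}$ to the derivative of the piecewise linear function $\theta\mapsto X_{W_0}(\theta)$. All other contributions are nonnegative. Integrating in $\theta$ and using (17),
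$$
EX_{W_0}(\theta_0+\delta)\ge25,\qquad EX_{W_0}(\theta_0-\delta)\le-25.
$$
By (16) and Chebyshev's inequality, $X_{W_0}(\theta_0-\delta)<0<X_{W_0}(\theta_0+\delta)$ outside an event of probability at most $34/625<1/16$. When these inequalities hold, $|M_n+\theta_0|\le\delta\le Cn^{-1/2}$. This is (8) with $\mu_n=-\theta_0$. ∎

Under (M), the sample mean $\bar\epsilon_W$ takes the place of the clipped statistic.

**Lemma 3.** *Assume (M).*

*(a) If (5) holds, then so does property $\mathcal L(1/2)$.*

*(b) Let $a(k)\le Ak^{-\beta}$, let $\kappa$ be as in Theorem 4, and let $|W|=n\ge2$. If $\kappa<1/2$, then $E|\bar\epsilon_W|\le Cn^{-\kappa}$ and property $\mathcal L(\kappa)$ holds. If $\kappa\ge1/2$, then $E|\bar\epsilon_W|\le C(\ln n/n)^{1/2}$.*

*Proof.* (a) This is the variance bound of Rio (1993). Put $w(u)=\#\{k\ge1:2a(k)>u\}$. Lemma 1(a) and the inequality $2xy\le x^2+y^2$ give
$$
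\operatorname{Var}\sum_{t\in W}\epsilon_t\le\sum_{t\in W}\int_0^1\{1+4w(u)\}\,Q_{\epsilon_t}(u)^2\,du.
$$
We have $\int_0^1w^{s/(s-2)}\le C\sum_kk^{2/(s-2)}a(k)$ and $\int_0^1Q_{\epsilon_t}^s\le1$. By Hölder's inequality, the variance is at most $Cn$. Chebyshev's inequality gives (8), and (5) implies $a(k)=O(1/k)$.

(b) Let $k=\lceil n^{1/(1+\beta)}\rceil$ and $K=k^{\beta/s}$. Clip each error at $\pm K$ and recentre it. This changes $\bar\epsilon_W$ by at most $2K^{1-s}$ in $L^1$.

Split $W$ into blocks of length $k$, the last possibly shorter. Apply Lemma 1(c) with $f(x)=|x|$, separately to the odd and the even block sums. Bound the variance of each block sum by Lemma 1(a). The result is
$$
E|\bar\epsilon_W|\le C\Big\{K^{1-s}+Ka(k)+\Big(\frac1n\sum_{j=1}^kj^{-\beta(1-2/s)}\Big)^{1/2}\Big\}.
$$
The first two terms are $O(n^{-\kappa})$. The inequality $\kappa<1/2$ is equivalent to $\beta(1-2/s)<1$, and in that case the third term is also $O(n^{-\kappa})$. Otherwise it is $O((\ln n/n)^{1/2})$. For $\kappa<1/2$, Markov's inequality gives (8). ∎

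We now reduce the error probability in (8) to the order of a single mixing coefficient. Under joint mixing, this can be done for polynomially many parameter values at once.

**Lemma 4.** *Assume property $\mathcal L(\rho)$ and fix $B\ge1$. There are a constant $C_0\ge1$ and location statistics $M_n^*$, $n\ge C_0$, such that*
$$
P\Big(\max_{\gamma\in\Gamma}|M_n^*(\epsilon_W(\gamma))-\mu_n^*(\gamma)|>C_0\Big(\frac{\ln n}{n}\Big)^\rho\Big)\le n^{-B}+6N\,a(n/C_0)
$$
*for every window $W$ of length $n$ and every $\Gamma\subset\Theta$ with $|\Gamma|\le n^B$. Here $N=|\Gamma|$ under separate mixing and $N=1$ under joint mixing. The numbers $\mu_n^*(\gamma)$ do not depend on $W$, and they vanish under (M) and (Sy).*

*Proof.* Put $b'=\min(b,1)/2$ and $\delta=n^{-b'}$. Fix an integer $r>4B/b'$, and define
$$
n_1=\lfloor n/5^{2r}\rfloor,\qquad z=\lceil\ln n\rceil,\qquad n_0=\lfloor n_1/(4z+2)\rfloor,\qquad \mu_n^*=\mu_{n_0}.
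$$
We take $n$ large throughout, so that in particular $\alpha:=a(n_1)\le\delta$. Call a statistic *bad at $\gamma$* if it differs from $\mu_n^*(\gamma)$ by more than the radius $Cn_0^{-\rho}$ in (8). This radius is $O((\ln n/n)^\rho)$.

*Construction.* A window of stage zero has length $n_1$. Its statistic is the median of the values of $M_{n_0}$ on $2z+1$ subwindows of length $n_0$, separated by gaps of length $n_0$.

This median is bad only if at least $z+1$ of the values are bad. For independent values, that has probability at most $\binom{2z+1}{z+1}16^{-z-1}\le4^{-z}$. Apply Lemma 1(c) to the indicators of being bad, with $f(x)=\min\{1,(x-z)_+\}$. The median is then bad at a given $\gamma$ with probability at most
$$
4^{-z}+8(2z+1)a(n_0)\le\delta.
$$

A window of stage $i\ge1$ has length $5^in_1$. Its children are its first, third and last fifths, and its statistic is the median of their three statistics. Let $M_n^*$ be the statistic of stage $2r$, computed on the first $5^{2r}n_1$ times. Medians of location statistics are location statistics.

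Let $S_W\subset\Gamma$ be the set on which the statistic of $W$ is bad. Then
$$
S_W\subset\bigcup(S_{W'}\cap S_{W''}), \tag{18}
$$
where the union runs over the three pairs of children.

We use the following elementary fact, which is checked by induction. If nonnegative numbers satisfy $x_{i+1}\le3(x_i^2+\alpha)$ and $x_0,\alpha\le\eta\le1/36$, then
$$
x_i\le6\eta\qquad\text{and}\qquad x_i\le(18\eta)^i+6\alpha\qquad\text{for all }i. \tag{19}
$$

*Separate mixing.* Let $x_i$ be the largest value of $P(\gamma\in S_W)$ over $\gamma\in\Gamma$ and windows of stage $i$. By (18) and A.1, (19) applies with $\eta=\delta$. At stage $2r$,
$$
P(S_W\ne\emptyset)\le|\Gamma|\{(18\delta)^{2r}+6\alpha\}\le n^{-B}+6|\Gamma|\alpha.
$$

*Joint mixing.* The bound $P(\gamma\in S_W)\le6\delta$ from (19) still holds at every stage. We show that the first $r$ stages empty the bad set with high probability. Put $u_i=|\Gamma|\delta^{i/2}$. Let $v_i$ be the largest value of $P(|S_W|>u_i)$ at stage $i$, so that $v_0=0$.

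Let $W'$ and $W''$ be two children of a window of stage $i+1$. Define vectors in $\mathbb R^\Gamma$ by
$$
U=1_{S_{W'}}\,1\{|S_{W'}|\le u_i\},\qquad V=1_{S_{W''}}\,1\{|S_{W''}|\le u_i\}.
$$
Then $|U|^2,|V|^2\le u_i$. Each coordinate of $EU$ is at most $6\delta$, and the coordinates of $EV$ sum to at most $u_i$. By Lemma 1(b),
$$
E\langle U,V\rangle\le6\delta u_i+8\alpha u_i\le14\delta u_i.
$$
Markov's inequality gives $P(\langle U,V\rangle>u_{i+1}/3)\le42\delta^{1/2}$. By (18),
$$v_{i+1}\le3v_i+126\delta^{1/2}.$$
Since $u_r<1$, we conclude that $P(S_W\ne\emptyset)\le C\delta^{1/2}$ at stage $r$.

Now let $x_i$ be the largest value of $P(S_W\ne\emptyset)$ at stage $r+i$. By (18) and joint mixing, (19) applies with $\eta=C\delta^{1/2}$. At stage $2r$,
$$
P(S_W\ne\emptyset)\le(18C\delta^{1/2})^r+6\alpha\le n^{-B}+6\alpha.
$$
In both cases $\alpha\le a(n/C_0)$ for $C_0$ large enough. ∎

The last lemma is a standard reduction to testing.

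**Lemma 5.** *For each $T$, let $P_0,P_1,\dots,P_N$ be members of the model with targets $g_0=0,g_1,\dots,g_N$, where $\|g_j\|\ge2r$ for $j\ge1$. Suppose that the likelihood ratios $Z_j=dP_j/dP_0$ exist, are independent under $P_0$ and satisfy $\max_jE_0Z_j^2=o(N)$. Then*
$$
\liminf_T\ \inf_{\tilde g}\ \max_{0\le j\le N}P_j(\|\tilde g-g_j\|\ge r)\ge\tfrac12 .
$$

*Proof.* The average $\bar Z=N^{-1}\sum_{j\ge1}Z_j$ has mean one and variance $o(1)$ under $P_0$. Let $F=\{\|\tilde g\|<r\}$. On $F$, the error is at least $r$ for every $j\ge1$. On $F^c$, it is at least $r$ for $j=0$. Finally,
$$
P_0(F^c)+\max_{j\ge1}P_j(F)\ge P_0(F^c)+E_0(\bar Z1_F)\ge1-E_0|\bar Z-1|=1-o(1).\qquad∎
$$
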